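\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{One-to-One Replacement Suffices for\\ $K$-means on Evolving Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common way to cluster an evolving data stream is to carry $K$ centroids from one batch to the next and combine them with centroids of the newest batch, while older data are forgotten exponentially. Each combination may lose a constant factor, and these losses could compound. We prove that they need not. We give a randomized algorithm that holds at most $K$ centroids, in which each arriving point is either rejected for good or replaces at most one centroid. At every moment its expected $K$-means error is within an absolute constant factor of the optimum, for every stream, dimension and forgetting rate. A variant that stores no points other than its $K$ centroids has ratio $O(\log K)$. Randomization is necessary: every deterministic algorithm of this kind has ratio $\Omega(\log K/\log\log K)$, even on the line and with unlimited memory. For a single concept drift we prove a deterministic result. The old and new centroids can be matched one-to-one so that switching each pair once gives a constant-factor solution for every mixture of the two concepts.
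\end{abstract}

\section{Introduction}

Clustering methods for data streams rarely start from scratch. They update the solution they already have, using the data that have just arrived. This paper asks how good a solution maintained in this way can be. We first recall the static problem.

\subsection{$K$-means Problem}
Let $X$ be a finite list of points in $\mathbb{R}^d$ with weights $w_x>0$. Different points of the list may share a location. The error of a set of centroids $C$ is
\begin{equation}
\varphi(X,C)=\sum_{x\in X}w_x\,D(x,C)^2,\quad D(x,C)=\min_{c\in C}\|x-c\|,
\end{equation}
and $\OPT(X)$ is its minimum over sets with $|C|\le K$. The \emph{cell} of a centroid consists of the points nearest to it, with ties broken by a fixed rule.

\paragraph{$K$-means Algorithm} Lloyd's algorithm \cite{Lloyd} never increases the error, but has no approximation guarantee of its own. Polynomial-time constant-factor algorithms are known \cite{JV}.

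\paragraph{$K$-means Initialization} In practice the guarantee comes from the initial centroids, or \emph{seeds}. $K$-means++ has expected ratio $\Theta(\log K)$ in the worst case \cite{AV}, and constant ratio when it may draw $2K$ seeds \cite{MRS}. It needs repeated access to all the data.

\subsection{Streaming Data}
In a stream the points arrive in batches, and their distribution may change, which is called a \emph{concept drift}. Bidaurrazaga, P\'erez and Cap\'o \cite{BPC} avoid drift detection by discounting old batches exponentially. For each new batch they combine the $K$ previous centroids with $K$ seeds of that batch. Their Hungarian initialization assumes that the two sets correspond one-to-one, matches them, and averages each pair. It performs well in their experiments, but no approximation ratio is proved. The standard analysis of repeated merging loses a constant factor at each merge \cite{Guha}.

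Streaming algorithms with guarantees keep more than $K$ candidate points. Their number grows at least logarithmically with the stream length in \cite{COP,BMO}. Under exponential forgetting, \cite{BLUZ} keeps $O(K\log(h\Delta)+h)$ points, for half-life $h$ and aspect ratio $\Delta$. The coreset of \cite{CWWZ} has size independent of the stream length, and $K$ centroids are then computed from it.

Without extra centroids less is known. For the $K$-center objective, the doubling algorithm \cite{CCFM} has a constant ratio. For $K$-median, deterministic algorithms that can merge clusters but never reassign their points have ratio $\Omega(K)$ \cite{CP}, and a constant ratio is known with $O(K)$ centroids \cite{Fotakis}. If centroids must be chosen on arrival and can never be dropped, their number has to grow with the stream \cite{LSS,Moshkovitz}. Consistent and dynamic clustering \cite{LV,FLNS,BCF,Fan} keep $K$ centroids and bound the number of changes, but allow earlier points to become centroids at any time.

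\subsection{Contributions}
Our main result, Theorem~\ref{thm:main}, is that a constant ratio needs neither extra centroids nor the right to bring back an earlier point. It is enough to let each arriving point replace at most one of the $K$ centroids. Theorem~\ref{thm:small} obtains the ratio $O(\log K)$ of $K$-means++ in one pass while storing only the centroids. To our knowledge, no ratio independent of the stream was known in this model. Theorem~\ref{thm:lower} shows that a constant ratio requires randomization.

Theorem~\ref{thm:match} concerns the one-to-one assumption of \cite{BPC}. The assumption costs only a constant factor if each pair switches instead of being averaged, and one matching serves for the whole transition between two concepts.

Section~\ref{sec:problem} defines the problem and treats a single drift. Section~\ref{sec:alg} presents the algorithm for arbitrary streams, and Section~\ref{sec:lower} the lower bound. The proofs are in the Appendix. We write $a\lesssim b$ when $a\le cb$ for an absolute constant $c$.

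\section{Streaming $K$-means by Replacement}\label{sec:problem}

We use the objective that the forgetful algorithm of \cite{BPC} minimizes.

\begin{dfn}
Let $B^t$ be the batch received $t$ steps ago, and let $0<\rho\le1$. The \emph{surrogate error} of $C$ is
\begin{equation}
E_\rho(C)=\frac{\sum_{t\ge0}\rho^t\sum_{x\in B^t}D(x,C)^2}{\sum_{t\ge0}\rho^t|B^t|}.
\end{equation}
\end{dfn}

If the points of the $i$th batch to arrive receive the permanent weight $\rho^{-i}$, then $E_\rho$ is proportional to $\varphi$ at all times. It is therefore enough to study streams of arbitrarily weighted points $x_1,x_2,\dots$. Let $X_n$ be the first $n$ of them.

\begin{dfn}
A \emph{replacement algorithm} chooses, after seeing $X_n$, a set
\begin{equation}
S_n\subseteq S_{n-1}\cup\{x_n\},\qquad |S_n|\le K,
\end{equation}
where $S_0=\emptyset$. It has \emph{ratio} $\kappa$ if $\E\,\varphi(X_n,S_n)\le\kappa\,\OPT(X_n)$ for every stream fixed in advance and every $n$.
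\end{dfn}

A point that is rejected or dropped can never return as a centroid. It still counts in the error, through its distance to the nearest current centroid. In online submodular maximization this selection rule is known as preemption \cite{BFS}.

\subsection{One Matching for a Whole Drift}
Let $A$ be the previous centroids and $B$ the new ones, each weighted by the mass of its cell. The initializations of \cite{BPC} try to minimize a function of the form
\begin{equation}
f_\lambda(C)=\varphi(A,C)+\lambda\,\varphi(B,C).
\end{equation}
As the old concept is forgotten, the relative weight $\lambda$ of the new concept grows without bound.

Averaging matched pairs can be arbitrarily bad, whatever the matching. Take $A=\{0,1,10\}$ and $B=\{0,10,10+\varepsilon\}$, with unit weights and $\lambda=1$. At most one average is smaller than $5$, so the error is at least $1/2$. The optimum is at most $\varepsilon^2$. Switching from one member of a pair to the other avoids this failure.

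\begin{thm}\label{thm:match}
Let $A$ and $B$ each consist of $K$ distinct points with positive weights. There are numberings $a_1,\dots,a_K$ and $b_1,\dots,b_K$, and thresholds $0<\theta_1\le\dots\le\theta_K$, such that
\begin{equation}
C_\lambda=\{a_k:\lambda\le\theta_k\}\cup\{b_k:\lambda>\theta_k\}
\end{equation}
satisfies $f_\lambda(C_\lambda)\lesssim\min_{|C|\le K}f_\lambda(C)$ for all $\lambda>0$. They can be computed in polynomial time.
\end{thm}

Recomputing the solution whenever $\lambda$ doubles may change $K$ centroids each time. Theorem~\ref{thm:match} makes $K$ changes in total, which is optimal when $A$ and $B$ are disjoint. If $A$ and $B$ are constant-factor solutions for the two concepts, then $C_\lambda$ is one for their mixture, by inequality \eqref{eq:move} in the Appendix.

The theorem is a two-sided version of the incremental ordering of Mettu and Plaxton \cite{MP}, which corresponds to two concepts that lie far apart. Its proof combines the nesting of solutions in \cite{LNRW,CKNY}, the filtering of \cite{CGTS}, and a standard discretization of concave functions from interpolation theory \cite{BK}.

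\section{Streaming Replacement Algorithm}\label{sec:alg}

Applying Theorem~\ref{thm:match} repeatedly would multiply its constant at each application, so arbitrary streams need a different method. Each arriving point $x$ receives a permanent random \emph{label} $\ell(x)\in\{16^i:i\in\mathbb{Z}\}$, which estimates the weight that $x$ could represent. A light point occasionally receives a large label, and this lets a slowly growing cluster win a centroid. A deterministic step then updates the centroids using only labels and distances.

\subsection{Replacement Step}
Write $u_x=\ell(x)^{-1/2}$ and
\begin{equation}
\delta(x,y)=\frac{\|x-y\|}{\max(u_x,u_y)+2\min(u_x,u_y)}.
\end{equation}
Algorithm~\ref{alg:replace} keeps all $\delta$-distances between centroids above a threshold $r$. It adapts the doubling algorithm \cite{CCFM} to weighted $K$-center \cite{Plesnik}, and removes only one point at a time. The denominator of $\delta$ is chosen so that a new point comes within $r$ of at most one centroid of smaller label.

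\begin{algorithm}[!t]
\caption{Replacement step}\label{alg:replace}
\begin{algorithmic}[1]
\State \textbf{State:} Centroids $S$, some of them marked, and $r\ge0$. Initially $S=\emptyset$ and $r=0$.
\State \textbf{Input:} An unmarked point $x$ and its label.
\If{some $s\in S$ has $\delta(x,s)\le r$ and $\ell(s)\ge\ell(x)$}
\State Reject $x$ in favor of $s$\label{line:reject}
\ElsIf{some $s\in S$ has $\delta(x,s)\le r$}
\State Add $x$ and drop $s$ in favor of $x$\label{line:swap}
\Else
\State Add $x$
\EndIf
\If{$|S|=K+1$}
\State $\delta_0\gets$ the least $\delta$-distance between two points of $S$
\If{$r=0$} $r\gets\delta_0/2$
\EndIf
\While{$2r<\delta_0$} double $r$ and erase all marks
\EndWhile
\State Call a pair in $S$ \emph{close} if its $\delta$-distance is at most $2r$
\If{some close pair has different labels}
\State Drop its point of smaller label in favor of the other
\ElsIf{some close pair contains a marked point}
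\State Drop its other point in favor of the marked one
\Else
\State Mark one point of a close pair, and drop the other in its favor
\EndIf
\EndIf
\end{algorithmic}
\end{algorithm}

For a set $T$ of labelled points, define its \emph{separation} as
\begin{equation}
\sep(T)=\min_{x\ne y\in T}\sqrt{\min(\ell(x),\ell(y))}\;\|x-y\|,
\end{equation}
with $\sep(T)=\infty$ if $|T|=1$.

\begin{lem}\label{lem:step}
After each step of Algorithm~\ref{alg:replace}:
\begin{enumerate}
\item[(i)] every point $x$ seen so far has a \emph{representative} $s\in S$ with $\ell(s)\ge\ell(x)$ and $\sqrt{\ell(x)}\,\|x-s\|\le48r$;
\item[(ii)] if $r>0$, then $|S|=K$ and $\sep(S)>r$;
\item[(iii)] if $r>0$, then some $K+1$ points seen so far have separation greater than $r$.
\end{enumerate}
\end{lem}

\subsection{Independent Labels}
The simplest labels are the keys of weighted reservoir sampling \cite{ES}. Draw independent exponential variables $\xi_x$ of mean one, and round $w_x/\xi_x$ down to a power of $16$.

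\begin{thm}\label{thm:small}
With independent labels, Algorithm~\ref{alg:replace} is a replacement algorithm with ratio $O(1+\log K)$.
\end{thm}

Its entire state consists of the $K$ centroids, their labels and marks, and the number $r$. A direct implementation takes $O(K^2d)$ arithmetic operations per point, with consecutive doublings done at once. The logarithm enters because the least lucky of $K$ clusters may have all its labels too small by a factor of order $\log K$.

\subsection{Coordinated Labels}
To remove the logarithm, every heavy cluster must have a large label nearby with certainty. At the same time, no light point may be likely to receive that label. We obtain both properties by raising the sampling probability as a neighborhood without a sample approaches a given weight.

For a point $z$ of the stream and a radius $q\ge0$, the \emph{group} $G(z,q)$ consists of $z$ and the later points, seen so far, within distance $q$ of $z$. For each $m\in\{16^i:i\in\mathbb{Z}\}$ we maintain a sample $R_m$ by Algorithm~\ref{alg:sample}, independently for different $m$. The group is \emph{open} for $R_m$ if $D(z,R_m)>5q$, where $D(z,\emptyset)=\infty$. The label $\ell(x)$ is the largest $m$ such that $m\le w_x$ or $x\in R_m$.

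\begin{algorithm}[!t]
\caption{Sampling step at level $m$}\label{alg:sample}
\begin{algorithmic}[1]
\State \textbf{State:} The earlier points and $R_m$, initially empty.
\State \textbf{Input:} A point $x$ of weight $w_x$.
\If{no open group contains $x$}
\State $p_x\gets0$
\Else
\State $c_x\gets$ the largest weight of an open group containing $x$, counting $w_x$
\If{$c_x\ge m$} $p_x\gets1$
\Else{} $p_x\gets1-\big(\frac{m-c_x}{m-c_x+w_x}\big)^3$
\EndIf
\EndIf
\State Add $x$ to $R_m$ with probability $p_x$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:labels}
Coordinated labels have the following properties.
\begin{enumerate}
\item[(i)] For every nonempty $Z\subseteq X_n$ of weight $M$, some $x\in X_n$ has $\ell(x)\ge M/16$ and $D(x,Z)\le5\operatorname{diam}(Z)$.
\item[(ii)] For distinct points $x,y$ and all $s,s'>0$,
\begin{align*}
\Pr[\ell(x)\ge s]&\le7w_x/s,\\
\Pr[\ell(x)\ge s,\ \ell(y)\ge s']&\le49\,w_xw_y/(ss').
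\end{align*}
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:main}
With coordinated labels, Algorithm~\ref{alg:replace} is a replacement algorithm whose ratio is an absolute constant.
\end{thm}

This version consults the earlier points to compute labels, although it never selects them again. One sampling step takes $O(n^2d)$ operations, since the largest open group at $z$ is determined by the condition $5\|y-z\|<D(z,R_m)$. Only finitely many levels need explicit storage. Below the smallest weight seen, $R_m$ contains the first point at each location. While $R_m$ is empty, $c_x$ is the total weight seen.

Both versions can work with the seeds of each batch, as in \cite{BPC}, instead of all its points.

\begin{cor}\label{cor:batch}
Suppose each batch is reduced, independently of the labels, to seeds whose expected error on that batch is at most $\beta$ times its optimum. Give each seed the weight of its cell, and pass the seeds to a replacement algorithm with ratio $\kappa$. Then each new solution consists of previous centroids and current seeds, and after every batch
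\begin{equation}
\E\,E_\rho(S)\lesssim\kappa(1+\beta)\min_{|C|\le K}E_\rho(C).
\end{equation}
\end{cor}

With coordinated labels and $2K$ seeds from $K$-means++, the factor is constant. It does not depend on $\rho$, on the number of batches, or on the number and size of the drifts. Lloyd's algorithm may be run on a copy of $S$ before it is reported.

\section{Deterministic Algorithms}\label{sec:lower}

An adversary who knows when a cluster will receive a centroid can offer an atypical point at exactly that moment. This rules out a deterministic version of Theorem~\ref{thm:main}.

\begin{thm}\label{thm:lower}
Every deterministic replacement algorithm has ratio $\Omega(\log K/\log\log K)$, even for $d=1$ and with unlimited time and memory.
\end{thm}

\section{Conclusions}

The previous centroids and the current seeds are enough to maintain a constant-factor solution of the surrogate problem indefinitely, without detecting drifts. During a single drift, one matching and one switch per pair are enough.

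The constants in our proofs are large, and we have run no experiments. The randomized guarantees hold in expectation at each time, for streams that do not react to the algorithm. We do not know whether a constant ratio is possible with the small state of Theorem~\ref{thm:small}, or whether Theorem~\ref{thm:lower} is tight.

\appendices
\section{Proofs}

\begin{proof}[Proof of \textbf{Theorem~\ref{thm:match}}]
If $A$ and $B$ have the same locations, pair the equal points. Otherwise treat them as disjoint lists. Let $\mathcal{O}$ be a family of subsets of $A\cup B$ of size at most $K$ that contains $A$ and $B$, and let $F(\lambda)=\min_{O\in\mathcal{O}}f_\lambda(O)$. We will obtain $f_\lambda(C_\lambda)\lesssim F(\lambda)$.

This suffices. Moving each centroid of any solution to its nearest point in $A\cup B$ multiplies $f_\lambda$ by at most $4$, so we may take all subsets. For polynomial time, take instead $A$, $B$ and a constant-factor solution \cite{JV} for each power of two $\lambda$ in the range where neither $A$ nor $B$ is the best subset, with the range rounded outwards. The number of these powers is polynomial in the input length.

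\emph{Scales.} The function $F$ is positive, continuous and nondecreasing, and $F(\lambda)/\lambda$ is nonincreasing. Only a set with the locations of $A$ has $\varphi(A,O)=0$. Hence there is $\lambda_0>0$ with $F(\lambda)=f_\lambda(A)$ for $\lambda\le\lambda_0$. Likewise $F(\lambda)=f_\lambda(B)=\varphi(A,B)$ for large $\lambda$. Write $F_j=F(\lambda_j)$, and let $\lambda_{j+1}$ be the least $\lambda$ such that
\begin{equation}\label{eq:scales}
F(\lambda)\ge36F_j\quad\text{and}\quad\frac{F(\lambda)}{\lambda}\le\frac{F_j}{36\lambda_j}.
\end{equation}
One of these is an equality at $\lambda_{j+1}$. The sequence stops at an index $J$ with $\varphi(A,B)<36F_J$. Let $O_j\in\mathcal{O}$ attain $F_j$. Then
\begin{equation}\label{eq:decay}
\begin{aligned}
\varphi(A,O_i)&\le36^{i-j}F_j&&(i\le j),\\
\lambda_j\varphi(B,O_i)&\le36^{j-i}F_j&&(i\ge j).
\end{aligned}
\end{equation}

\emph{Nested sets.} Put $A_{-1}=A$. For $j=0,\dots,J$, form $A_j$ by keeping, in each cell of $O_j$ that meets $A_{j-1}$, a point of $A_{j-1}$ nearest to the centroid of the cell. Every $a\in A_{j-1}$ is within $2D(a,O_j)$ of $A_j$, so
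\begin{equation}\label{eq:nest}
D(x,A_j)\le3D(x,A_{j-1})+2D(x,O_j).
\end{equation}
Put $B_{J+1}=B$, and form $B_j$ from $B_{j+1}$ in the same way.

\emph{Filtering.} Define
\[
\alpha_j(x)=\max_{0\le i\le j}D(x,O_i),\qquad\beta_j(x)=\max_{j\le i\le J}D(x,O_i).
\]
Both are $1$-Lipschitz in $x$. As $j$ grows, $\alpha_j$ does not decrease and $\beta_j$ does not increase. Give $a\in A_j$ the radius $\alpha_j(a)$ and $b\in B_j$ the radius $\beta_j(b)$. Scan $A_j\cup B_j$ by increasing radius, with points of $A_j$ first in ties. Accept a point unless an accepted point of the other list lies within twice its radius. Let $S_j$ be the accepted set.

A cell of $O_j$ contains at most one point of each list. Two such points are within twice the larger of their radii, so they are not both accepted. Thus $|S_j|\le K$.

Every $a\in A_j$ has $D(a,S_j)\le2\alpha_j(a)$. For $x\in A$, the Lipschitz property and \eqref{eq:nest} give
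\[
D(x,S_j)\le3D(x,A_j)+2\alpha_j(x)\le8\sum_{i=0}^j3^{j-i}D(x,O_i).
\]
Minkowski's inequality and \eqref{eq:decay} yield $\varphi(A,S_j)\le256F_j$. By symmetry $\lambda_j\varphi(B,S_j)\le256F_j$. Hence $f_{\lambda_j}(S_j)\le512F_j$.

\emph{Monotonicity.} Fix $j<J$. Call $a\in A$ \emph{bad} if $a\in S_{j+1}\setminus S_j$, and call $b\in B$ bad if $b\in S_j\setminus S_{j+1}$.

A bad $a$ lies in $A_j$. It was therefore rejected at index $j$ because of some $b\in S_j$ with $\beta_j(b)<\alpha_j(a)$ and $\|a-b\|\le2\alpha_j(a)$. Both inequalities persist at index $j+1$, where $a$ is accepted. So $b$ is bad, and $\beta_{j+1}(b)<\alpha_j(a)$.

Similarly, a bad $b$ was rejected at index $j+1$ because of some $a'\in S_{j+1}$ with $\alpha_{j+1}(a')\le\beta_{j+1}(b)$ and $\|a'-b\|\le2\beta_{j+1}(b)$. Both inequalities also hold at index $j$. So $a'$ is bad, and $\alpha_j(a')\le\beta_{j+1}(b)$.

Alternating these steps would give an infinite strictly decreasing sequence of values of $\alpha_j$ on $A$. Hence no point is bad.

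\emph{The matching.} Put $S_{-1}=A$ and $S_{J+1}=B$. For $\lambda\le\lambda_0$ use $S_{-1}$. For $\lambda>\lambda_J$ use $S_{J+1}$, whose error is less than $36F(\lambda)$. For $\lambda_j<\lambda\le\lambda_{j+1}$, use $S_{j+1}$ if the first inequality in \eqref{eq:scales} is tight, so that
\[
f_\lambda(S_{j+1})\le512F_{j+1}\le512\cdot36\,F(\lambda).
\]
Otherwise the second is tight, and we use $S_j$:
\[
f_\lambda(S_j)\le512\,\lambda F_j/\lambda_j\le512\cdot36\,F(\lambda).
\]
The index used is nondecreasing in $\lambda$.

Number $A$ in the order in which its points leave the sets $S_j$, and $B$ in the order in which its points enter. If $k=|S_j\cap B|$, then $|S_j|\le K$ implies
\[
S_j\subseteq\{b_1,\dots,b_k,a_{k+1},\dots,a_K\}.
\]
Take this larger set as $C_\lambda$. Since $k$ is a nondecreasing, left-continuous step function of $\lambda$, the set has the stated form.
\end{proof}

\begin{proof}[Proof of \textbf{Lemma~\ref{lem:step}}]
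We first check that all $\delta$-distances in $S$ exceed $r$. Suppose $\ell(x)>\ell(s')\ge\ell(s)$ and $\delta(x,s),\delta(x,s')\le r$. Since $4u_x\le u_{s'}$,
\[
\|s-s'\|\le r(u_s+u_{s'}+4u_x)\le r(u_s+2u_{s'}),
\]
so $\delta(s,s')\le r$. The point $s$ in line~\ref{line:swap} is therefore unique, and that line preserves the property. The other lines preserve it directly. The threshold changes only when $|S|=K+1$, and it remains below $\delta_0$. As $\delta(x,y)\le\|x-y\|/\max(u_x,u_y)$, we obtain (ii) and (iii).

No two marked points are close, because a point is marked only when no close pair contains a marked point. Consequently, while $r$ is unchanged, a marked point can be dropped only in favor of a point of larger label.

For (i), link each rejected or dropped point to the point in whose favor this happened. Follow the links from $x$ to a point $s\in S$. Along this chain, the labels and the thresholds in force do not decrease. A link that leaves $y$ when the threshold is $r'$ has Euclidean length at most $6r'u_y$.

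For fixed values of $r'$ and $u_y$, the chain has at most three links. Indeed, only the first link of the chain can come from line~\ref{line:reject}. Every other link between equal labels ends at a marked point, and the next link with the same threshold increases the label. Summing the geometric series in $r'$ and $u_y$ gives
\[
\|x-s\|\le3\cdot6\cdot2r\cdot\tfrac43u_x=48\,ru_x.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \textbf{Lemma~\ref{lem:labels}}]
Fix $m$ and write $R=R_m$. After each step, no group of weight at least $m$ is open: if it was open when its latest point arrived, that point joined $R$. For (i), choose $M/16<m\le M$ and apply this to $G(z,\operatorname{diam}(Z))$, where $z$ is the earliest point of $Z$.

For (ii), fix $x$ and $0<\varepsilon<1$. Let $\mathcal{G}$ be the family of groups that contain $x$ and have weight at least $(1-\varepsilon)m$ before $x$ arrives. This family is not random. Let $\mathcal{E}$ be the event that one of its groups is open when $x$ arrives. We claim that
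\begin{equation}\label{eq:tail}
\Pr[\mathcal{E}]\le\varepsilon^3.
\end{equation}
We may assume that $\mathcal{G}$ is nonempty. Let $G(z_0,q_0)\in\mathcal{G}$ have least radius, and let $U$ be the set of points that precede $x$ and lie within $4q_0$ of it.

Suppose $G(z,q)\in\mathcal{G}$ is open. Every point of $U$ is within $q+4q_0\le5q$ of $z$, so $U\cap R=\emptyset$. If $q>2q_0$, then
\[
D(z_0,R)>5q-q-q_0\ge5q_0,
\]
so $G(z_0,q_0)$ is also open. On $\mathcal{E}$, there is thus an open group $G\in\mathcal{G}$ of radius at most $2q_0$. All its points before $x$ lie in $U$.

Since $R$ only grows, $G$ was open when each of those points $y$ arrived. Let $g_y$ be the weight of $G$ up to and including $y$. Then $g_y\le c_y<m$, and
\[
1-p_y\le\Big(\frac{m-g_y}{m-g_y+w_y}\Big)^3.
\]
The product of the right-hand sides telescopes to at most $\varepsilon^3$. Hence, on $\mathcal{E}$,
\[
\prod_{y\in U}\frac{\one[y\notin R]}{1-p_y}\ge\varepsilon^{-3},
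\]
where $0/0$ is read as $0$. Each factor has conditional expectation at most one given the past. Markov's inequality proves \eqref{eq:tail}.

If an open group contains $x$, then $c_x-w_x<m$, and we put $h=m/(m-c_x+w_x)$. Otherwise put $h=1$. In every case $p_x\le3hw_x/m$. By \eqref{eq:tail}, $\Pr[h\ge t]\le t^{-3}$ for $t>1$, so $\E h^2\le3$. Therefore
\begin{equation}\label{eq:L2}
\Pr[x\in R]\le(\E p_x^2)^{1/2}\le6w_x/m.
\end{equation}

Now let $x$ precede $y$. Let $\E'$ refer to the process in which $x$ is added to $R$ regardless of $p_x$. The bound \eqref{eq:tail} for $y$ also holds in this process: if $x$ belongs to the corresponding set $U$, the event is impossible, and otherwise the argument is unchanged. By the Cauchy--Schwarz inequality,
\[
\Pr[x,y\in R]=\E'[p_xp_y]\le36\,w_xw_y/m^2.
\]
For different levels $m,m'$, independence and \eqref{eq:L2} give the bound $36w_xw_y/(mm')$.

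Summing over $m\ge s$ and $m'\ge s'$ proves (ii) when $s>w_x$ and $s'>w_y$, since $6\cdot16/15<7$. It also shows that labels are almost surely finite. If $s\le w_x$, the first bound is trivial and the second follows from the first bound for $y$. The case $s'\le w_y$ is symmetric.
\end{proof}

\begin{proof}[Proof of \textbf{Theorems~\ref{thm:small} and~\ref{thm:main}}]
Fix a time and write $X=X_n$ and $\Phi=\OPT(X)$. If $X$ has at most $K$ locations, then $r=0$ and the error is zero by Lemma~\ref{lem:step}(i). Otherwise $r>0$ and $\Phi>0$.

Fix an optimal solution $O=\{o_1,\dots,o_K\}$. Let its cells $V_i$ have weights $M_i>0$ and errors $\varphi_i$, and put $\sigma_i^2=\varphi_i/M_i$. The \emph{core}
\[
Z_i=\{x\in V_i:\|x-o_i\|^2\le2\sigma_i^2\}
\]
has weight $w(Z_i)\ge M_i/2$ by Markov's inequality.

We will use the following consequence of the triangle inequality. If $\sep(T)\ge a$ and $O'$ is any set of centroids, then
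\begin{equation}\label{eq:pigeon}
\begin{gathered}
\text{each cell of $O'$ contains at most one $y\in T$}\\
\text{with }\ell(y)D(y,O')^2<a^2/4.
\end{gathered}
\end{equation}

\emph{Step 1: a large label near each optimal centroid.} For coordinated labels put $\Gamma=1$. For independent labels put
\[
\Gamma=\max\Big(1,\ \max_i\ w(Z_i)\min_{x\in Z_i}\frac{\xi_x}{w_x}\Big).
\]
The inner maximum is over $K$ independent exponential variables of mean one, so $\E\Gamma\le2+\ln K$. In both cases there are points $y_i\in X$ with
\begin{equation}
\ell(y_i)\ge\frac{M_i}{32\Gamma},\qquad\|y_i-o_i\|\le16\sigma_i.
\end{equation}
For independent labels, take the minimizer in $Z_i$. For coordinated labels, apply Lemma~\ref{lem:labels}(i) to $Z_i$ and use $11\sqrt2<16$.

Let $s_i\in S$ be a representative of $y_i$. Lemma~\ref{lem:step}(i) gives
\begin{equation}\label{eq:rep}
\ell(s_i)\ge\frac{M_i}{32\Gamma},\qquad M_i\|o_i-s_i\|^2\lesssim\varphi_i+\Gamma r^2.
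\end{equation}

\emph{Step 2: settled cells.} Let $\eta=1/(32\cdot192^2)$. Call $V_i$ \emph{settled} if $\Gamma r^2\le\varphi_i$, or if it contains some $s\in S$ with $\Gamma\ell(s)\ge\eta M_i$. Let $W$ be the number of unsettled cells, and define
\[
Y=\sum_i\sum_{x\in V_i\setminus Z_i}M_i\|x-o_i\|^2\,\one[\Gamma\ell(x)\ge\eta M_i].
\]
We have $\varphi(V_i,S)\le2\varphi_i+2M_iD(o_i,S)^2$. If $V_i$ contains a centroid $s$ as above, then $M_i\|s-o_i\|^2$ is either at most $2\varphi_i$ or a term of $Y$. For all other cells use \eqref{eq:rep}. This gives
\begin{equation}\label{eq:master}
\varphi(X,S)\lesssim\Phi+Y+\Gamma Wr^2.
\end{equation}
Both kinds of labels satisfy $\Pr[\ell(x)\ge s]\le7w_x/s$. The label of a point outside the cores is independent of $\Gamma$. Hence $\E Y\lesssim\Phi\,\E\Gamma$.

It remains to prove $\E[\Gamma Wr^2]\lesssim\Phi\,\E\Gamma$. If $K=1$, then $s_1\in V_1$ and $W=0$. So assume $K\ge2$.

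\emph{Step 3: counting unsettled cells.} Put $a=\sep(S)>r$. We claim that
\begin{equation}\label{eq:count}
W\le\#\{s\in S:\ell(s)D(s,O)^2\ge a^2/4\}.
\end{equation}
By \eqref{eq:pigeon}, the other points of $S$ lie in distinct cells. Since $|S|=K$, it suffices to show that those cells are settled.

Let $s\in S\cap V_i$ satisfy $\sqrt{\ell(s)}\,\|s-o_i\|<a/2$. We may assume $\Gamma\ell(s)<\eta M_i$. Then $\ell(s)<\ell(y_i)/192^2$, so $s\ne s_i$. Passing through $o_i$ and $y_i$, we get
\[
a\le\sqrt{\ell(s)}\,\|s-s_i\|\le\frac a2+16\sqrt{\frac{\eta\varphi_i}{\Gamma}}+\frac{48r}{192}.
\]
As $r<a$, it follows that $\Gamma r^2\le64^2\eta\varphi_i\le\varphi_i$. This proves \eqref{eq:count}.

\emph{Step 4: independent labels.} We use a threshold that leaves one point out, as in the analysis of priority sampling \cite{DLT}. Let $a_x$ be the largest separation of a set of $K$ points in $X\setminus\{x\}$. Lemma~\ref{lem:step}(iii) gives $a_x>r$.

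If a set $T$ of $K$ points has $\sep(T)>96r$, then by Lemma~\ref{lem:step}(i) its representatives are distinct and have separation at least $\sep(T)-96r$. They form all of $S$. Hence $a_x\le a+96r\le97a$, and \eqref{eq:count} implies
\[
\Gamma Wr^2\le\sum_{x\in X}\Gamma a_x^2\,\one\big[\ell(x)D(x,O)^2\ge(a_x/194)^2\big].
\]
Fix all variables except $\xi_x$. Then $a_x$ is constant, $\Gamma$ is nondecreasing in $\xi_x$, and the indicator is nonincreasing in $\xi_x$. The conditional expectation of the product of the last two is at most the product of their conditional expectations. That of the indicator is at most $194^2w_xD(x,O)^2/a_x^2$. Summing over $x$ gives $\E[\Gamma Wr^2]\le194^2\Phi\,\E\Gamma$. This proves Theorem~\ref{thm:small}.

\emph{Step 5: coordinated labels.} Now $\Gamma=1$. Choose a nonempty proper subset $O'\subset O$ that minimizes
\[
g=\frac{\varphi(X,O')}{j},\qquad j=K-|O'|.
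\]
The number $g$ is positive and not random. We first show that, for an absolute constant $c$,
\begin{equation}\label{eq:floor}
Wr^2>\Phi\quad\Longrightarrow\quad r^2\ge g/c.
\end{equation}

If $V_i$ is unsettled, then $\varphi_i<r^2$ and $s_i$ lies in a different cell $V_{\nu(i)}$. Thus $\|o_i-o_{\nu(i)}\|\le2\|o_i-s_i\|$, and \eqref{eq:rep} gives $\varphi(V_i,\{o_{\nu(i)}\})\lesssim r^2$. The graph with arcs $i\to\nu(i)$ has no loops and has out-degree at most one, so it is $3$-colorable. Choose at least $W/3$ unsettled cells of one color. Delete their centroids from $O$, and assign each such $V_i$ to $o_{\nu(i)}$, which is not deleted. The definition of $g$ gives $g\lesssim\Phi/W+r^2$, and \eqref{eq:floor} follows.

For $\theta\in\Theta=\{2^ig/c:i\ge0\}$, let $N_\theta$ count the ordered pairs of distinct points $x,y\in X$ with
\[
\ell(x)D(x,O)^2\ge\theta/4,\qquad\ell(y)D(y,O')^2\ge\theta/4.
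\]
Suppose $\theta\le r^2<2\theta$. By \eqref{eq:count}, at least $W$ points satisfy the first inequality. By Lemma~\ref{lem:step}(iii) and \eqref{eq:pigeon}, at least $j+1$ points satisfy the second. So $N_\theta\ge jW$. Together with \eqref{eq:floor}, this shows that in every outcome
\[
Wr^2\le\Phi+\sum_{\theta\in\Theta}\frac{2\theta N_\theta}{j}.
\]
Lemma~\ref{lem:labels}(ii) gives
\[
\E N_\theta\le\frac{784\,\Phi\,\varphi(X,O')}{\theta^2}=\frac{784\,\Phi jg}{\theta^2}.
\]
Since $\sum_{\theta\in\Theta}g/\theta=2c$, we obtain $\E[Wr^2]\lesssim\Phi$. With \eqref{eq:master}, this proves Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of \textbf{Corollary~\ref{cor:batch}}]
Let $\hat X$ be obtained from the weighted data $X$ by moving each point to its seed, and let $H$ be the weighted sum of the squared displacements. Minkowski's inequality gives, for every $C$,
\begin{equation}\label{eq:move}
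\big|\varphi(X,C)^{1/2}-\varphi(\hat X,C)^{1/2}\big|\le H^{1/2}.
\end{equation}
The weighted optima of the separate batches add up to at most $\OPT(X)$, so $\E H\le\beta\,\OPT(X)$. Conditionally on the seeds, $\hat X$ is a fixed stream. Applying \eqref{eq:move} to $S$ and to an optimal solution for $X$ bounds the conditional expectation of $\varphi(X,S)$ by
\[
2H+2\kappa\,\OPT(\hat X)\le2H+4\kappa\big(H+\OPT(X)\big).
\]
Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem~\ref{thm:lower}}]
Let $Q\ge2$ be an integer, $\varepsilon=1/Q$ and $L=\lceil Q\log_2Q\rceil$, so that $(1+\varepsilon)^L\ge Q$. Assume $K\ge16Q\,4^L$. For large $K$, this allows $Q=\Omega(\log K/\log\log K)$.

Call the interval $[i,i+1/4]$ \emph{site} $i$, for $i=0,\dots,K$. First present a point of weight one at each of these integers. Then repeatedly choose a site $i$ that contains no centroid. Stop if this site has received $L$ further points, or if $K$ sites have each received at least one. Otherwise present its next further point. The $j$th further point of site $i$ has position $i+2^{j-L-2}$ and weight $\varepsilon(1+\varepsilon)^{j-1}$.

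Let $\Psi$ be the error of the algorithm at the end. Consider a site with $j\ge1$ further points. Its total weight is $M=(1+\varepsilon)^j$, and its last point has offset $h=2^{j-L-2}$. The site had no centroid when that point arrived, so none of its earlier points is a centroid. They have total weight at least $M/2$ and lie at distance at least $h/2$ from every centroid. The site therefore contributes at least
\[
Mh^2/8\ge4^{-L}/32
\]
to $\Psi$. With a centroid at $i$, its error would be at most $\frac43\varepsilon Mh^2$.

At least one site has no further point. Placing centroids at the other $K$ integers gives
\[
\OPT\le1+\tfrac{32}{3}\varepsilon\Psi.
\]
Under the first stopping condition, a site of weight at least $Q$ lies at distance at least $3/4$ from all centroids, so $\Psi\ge9Q/16$. Under the second, $\Psi\ge K4^{-L}/32\ge Q/2$. In both cases $1\le2\Psi/Q$, and hence $\OPT\le13\Psi/Q$.
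\end{proof}

\end{document}
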